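# Fact-Storing MLPs Compose Efficiently If and Only If Their Activation Is Not a Polynomial

Claude

*Autonomous unpublished manuscript*

## Abstract

MLPs can store $F$ facts about $N$ entities in $O(F\log N)$ parameters, and bilinear Hebbian MLPs already reach this rate. The stored facts determine every multi-hop answer, so counting bits gives no reason for multi-hop recall to cost more. We show that the activation decides whether it does.

On a random knowledge graph with polynomially many relations, any model of bounded degree in its parameters stays at chance loss on two-hop queries when it has $F^{1+o(1)}$ parameters. This holds for every training procedure and at infinite precision, provided the logits are subpolynomial and the value embeddings are fixed, of dimension $d\le N^{1-\Omega(1)}$. For swappable modules we remove the condition on the logits. The two-hop cost of bilinear Hebbian MLPs is then $\tilde\Theta(N\sqrt{N/d})$ per relation from $N=d^2$ up to $N=\tilde\Theta(d^{7/3})$, beyond which no width suffices.

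In contrast, for $N\ge d^2$, every piecewise smooth non-polynomial activation supports unlimited hops with $\tilde O(F)$ parameters and one hidden layer per hop. ReLU, SiLU and GELU need only the single-hop budget $O(F\log N)$, and editing a fact changes $O(\log N)$ neurons.

## 1 Introduction

Language models keep much of their factual knowledge in MLP layers (Geva et al., 2021), and a growing theory explains how they do so compactly (Nichani et al., 2025; Dugan et al., 2025). Garcia et al. (2026) show that a bilinear Hebbian MLP stores facts at the information-theoretic rate and tolerates some attention noise. They also edit a Transformer by swapping its MLP for another. Their analysis covers one layer, and they leave multi-hop recall open.

Stacking such MLPs meets an immediate obstacle. At optimal capacity, a Hebbian MLP returns the correct unit-norm value plus cross-talk of norm about $\sqrt{d/\log N}$. The decoder ignores this cross-talk, but a second MLP receives it as part of its query. One might hope to repair this with whitening, a better intermediate code or end-to-end training. We prove that no such repair exists for polynomial MLPs.

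The main idea is to recover the intermediate entity by a vote. A model that answers a two-hop query for many second relations must, in effect, compute a sharply peaked indicator of that entity. Low-degree polynomials in few parameters cannot place such peaks freely. This leads to three results.

- **Polynomial models do not compose (Sections 3.1, 3.2).** With $R$ relations and small logits, a model of degree $\Delta$ needs about $\min(R,N/d)^{1/\Delta}$ parameters per fact to beat chance on two-hop queries.

- **The cost of swapping bilinear MLPs (Section 3.3).** For modules built separately, the barrier needs no bound on weights, margins or logits. For bilinear Hebbian MLPs it is tight up to logarithms. A second hop lowers the number of entities they support from $\tilde\Omega(d^3)$ to $\tilde\Theta(d^{7/3})$.

- **Non-polynomial MLPs compose (Section 4).** We construct one-hidden-layer MLPs that store any knowledge graph and can be chained indefinitely under attention noise. An edit touches few neurons and reaches all of its multi-hop consequences.

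In summary, single-hop capacity does not distinguish bilinear MLPs from the MLPs used in practice, while two-hop capacity separates them by a polynomial factor.

## 2 Preliminaries

### 2.1 Formalizing Multi-Hop Recall

**Facts and embeddings.** A *knowledge graph* is a map $f:[N]\times[R]\to[N]$, with $F=NR$ facts. It is *random* if the relations $\pi_\rho=f(\cdot,\rho)$ are independent uniform permutations.

Entities have keys $k_i\in\mathbb R^d$ and values $v_i\in\mathbb R^d$, and relations have embeddings $r_\rho\in\mathbb R^d$. These are *isotropic* if they are independent $\mathcal N(0,I/d)$ vectors. An output $o$ has *logits* $\langle o,v_l\rangle$, and it *decodes to $j$* if logit $j$ is strictly the largest.

**Two-hop queries.** The answer to the query $(i,\rho,\rho')$ is $\pi_{\rho'}(\pi_\rho(i))$, and $\pi_\rho(i)$ is its *bridge entity*. The *two-hop loss* is the softmax cross-entropy averaged over $i$ and $\rho\ne\rho'$. Uniform guessing has loss $\ln N$.

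**Conventions.** Write $\ell=\ln N$. In asymptotic statements, $d\to\infty$ is even, $R\le N$, and $d^{1+c_0}\le N\le d^{C_0}$ for fixed $c_0,C_0>0$. Statements about isotropic embeddings hold with probability $1-o(1)$. The constants $c,C$ may change between lines, and tildes hide powers of $\ell$.

### 2.2 Model Classes

**MLPs.** We use gated MLPs with biases,
$$g(x)=B\big((Ax+a_0)\odot\sigma(Gx+g_0)\big),$$
of width $m$ and with $W=\Theta(md)$ real parameters. The activation $\sigma$ is *piecewise smooth*, meaning continuous everywhere and $C^\infty$ off a finite set. The MLP is *bilinear* if $\sigma$ is the identity. It is *Hebbian* if only $B$ depends on the facts, in any way. The plain and whitened constructions of Garcia et al. are bilinear and Hebbian.

**Polynomial models.** A *model of degree $\Delta\ge1$* assigns to each query an output in $\mathbb R^d$ that is a polynomial of degree at most $\Delta$ in the parameters $\theta\in\mathbb R^P$. The polynomials and the values are fixed before the graph is drawn. The parameters may be any function of the graph.

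The polynomials may depend on the query arbitrarily. The class therefore includes bounded-depth stacks of polynomial MLPs with residual connections, linear attention, learned keys, or separate weights for each relation. Two fully trained bilinear layers on fixed embeddings have degree $9$.

### 2.3 Related Work

The closest work is Garcia et al. (2026). Their MLP stores one permutation in $O(N\ell)$ parameters for $N\lesssim d^3/\ell^2$, which matches the counting bound for constant-precision weights. Nichani et al. (2025), Dugan et al. (2025) and Barnfield et al. (2026) also study single-hop capacity.

Ravfogel et al. (2026) give multi-hop constructions that use one neuron per fact, precomputed embeddings or chain of thought. Their lower bound counts bits, so it cannot exceed the $F\log N$ bits in the graph. Our lower bounds exceed that quantity polynomially.

Thresholding sparse codes to remove interference goes back to Willshaw et al. (1969). Hänni et al. (2024) and Adler and Shavit (2024) use error correction to chain computations in superposition. The latter compute a given permutation, with high probability, using $O(N\ell^2)$ ReLU parameters and designed codes of dimension $\sqrt N\ell$. Section 4 builds on this idea. It handles given embeddings of much smaller dimension, all graphs simultaneously and general activations, and it reaches the single-hop rate.

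Failures of two-hop recall are documented by Balesni et al. (2024). Shi (2026) attributes them to a mismatch between how facts are written and how they are read. Our dichotomy parallels the criterion of Leshno et al. (1993) for universal approximation. Individual proof techniques are credited where they are used.

## 3 Polynomial Models Do Not Compose

### 3.1 Low-Degree Models Cannot Place Peaks

Call $Z\in\mathbb R^N$ *$K$-peaked at $j$* if $Z\neq0$ and $Z_j^2\ge K\|Z\|^2/N$.

**Lemma 3.1 (Peaks are rare).** Let $\pi_1,\dots,\pi_{R_1}$ be independent uniform permutations of $[N]$. For each $(i,\rho)\in[N]\times[R_1]$, fix a polynomial map $Z^{i,\rho}:\mathbb R^P\to\mathbb R^N$ of degree at most $\Delta$, where $\Delta\ge1$. Let $\theta$ be any function of the permutations, and put $\lambda=1+P/(R_1N)$. Then, for uniform $(i,\rho)$ and every $K>0$,
$$\Pr\big[Z^{i,\rho}(\theta)\text{ is $K$-peaked at }\pi_\rho(i)\big]\le 9\,(\lambda^\Delta/K)^{1/(\Delta+1)}.$$

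The proof is in Appendix A.1. It counts dimensions, so the size and precision of $\theta$ play no role.

### 3.2 Two-Hop Loss Stays at Chance

> **Key Result: Polynomial models at optimal capacity cannot answer two-hop queries.**
>
> **Theorem 3.2.** Let $N,R\ge2$, and let the values in $\mathbb R^d$ be arbitrary. Suppose a model of degree $\Delta$ has $P$ parameters, and its logits at the chosen $\theta$ always lie in $[-\Lambda,\Lambda]$. On a random knowledge graph,
> $$\mathbb E[\text{two-hop loss}]\ \ge\ \ln N-60\,\Lambda\left[\Big(1+\frac PF\Big)^{\Delta}\Big(\frac dN+\frac{\ln N}{R}\Big)\right]^{\frac1{\Delta+3}}.$$

The proof is in Appendix A.2. The model may be trained on every two-hop query, so this is a limit on what it can represent.

The condition on the logits is a weak margin requirement. If the correct logit always leads by an $N^{-o(1)}$ fraction of the logit range, rescaling gives vanishing loss with $\Lambda=N^{o(1)}$.

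### 3.3 The Cost of Swappable MLPs

Swapping requires each module to work without knowing the facts in the other. In this setting the condition on the logits can be dropped.

A *swappable pair* consists of maps $g_\pi:\mathbb R^d\to\mathbb R^{d'}$ and $h_\tau:\mathbb R^{d'}\to\mathbb R^d$, indexed by permutations, with $d'\le2d$. Its *error* is the probability, over uniform $\pi,\tau,i$, that $h_\tau(g_\pi(k_i))$ does not decode to $\tau(\pi(i))$. It has *type* $(P,q,p)$, with $p,q\ge1$, if:

- each $g_\pi(k_i)$ is a fixed polynomial map of degree at most $q$, depending on $i$, evaluated at a vector $\theta_\pi\in\mathbb R^P$;
- each $h_\tau$ is a polynomial of degree at most $p$ in its input.

The modules may share any intermediate code, and the second may have any size.

The values are *$\kappa$-round* if, after subtracting their mean and applying an invertible linear map, $\|v_l\|\le1$ for all $l$ and $\max_l\langle o,v_l\rangle\ge\|o\|/\kappa$ for all $o$.

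**Theorem 3.3 (Barrier for swappable modules).** Let the keys be arbitrary and the values $\kappa$-round, and put $D=\binom{2d+p}{p}$. Every swappable pair of type $(P,q,p)$ with error at most $1/(16\kappa D)$ satisfies
$$1+\frac PN\ \ge\ c\left(\frac{N}{\kappa^2\ln(2D)}\right)^{1/(pq)}.$$
Isotropic values are $6\sqrt d$-round.

The proof is in Appendix A.3. The theorem also covers residual connections with RMSNorm. Declare the $N$ intermediate normalizing factors to be parameters, and pass both the raw and the normalized state. This gives type $(P+N,q+1,p)$. The final normalizing factor does not affect decoding.

> **Key Result: The two-hop cost of bilinear MLPs.**
>
> **Theorem 3.4.** Consider swappable pairs of bilinear MLPs with isotropic embeddings and error at most $d^{-3}$.
>
> **(a)** If $d^2\le N\le d^{7/3}/\ell^3$, the least parameter count of a Hebbian pair satisfies
> $$c\,\ell^{-1/2}N\sqrt{N/d}\ \le\ W\ \le\ C\,\ell^{7/2}N\sqrt{N/d}.$$
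> **(b)** If $N\ge Cd^{7/3}\ell^{1/3}$, no pair exists at any width.
>
> **(c)** Every pair, Hebbian or not, has $W\ge cN\,(N/(d\ell))^{1/6}$.

The proof is in Appendix A.4.

## 4 Non-Polynomial MLPs Compose

### 4.1 A Swappable Multi-Hop Construction

We give each entity a fixed *interface vector* that all modules write and read.

**Definition 4.1.** MLPs $g_f$, one for each knowledge graph, *compose with tolerance $\varepsilon>0$* if there are $z_1,\dots,z_N\in\mathbb R^d$ such that:

1. every point within $2\varepsilon$ of $z_j$ decodes to $j$;
2. $\|g_f(x+r_\rho)-z_{f(i,\rho)}\|\le\varepsilon$ for all $f,i,\rho$ and every $x$ within $2\varepsilon$ of $k_i$ or of $z_i$.

Start from $x_0=k_i$ and iterate $x_n=g_{f_n}(x_{n-1}+r_{\rho_n}+e_n)$, where $e_n$ is arbitrary attention noise of norm at most $\varepsilon$. By induction, every $x_n$ decodes to the correct $n$-hop answer. The modules may be one looped MLP, or they may be swapped independently.

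> **Key Result: Unlimited hops and local edits at near-optimal capacity.**
>
> **Theorem 4.2.** Let $\sigma$ be piecewise smooth and not a polynomial, and let the embeddings be isotropic. There are MLPs that compose with tolerance $\sqrt{\ell/d}$, with $\|z_j\|\le2$ and
> $$W=O\Big(n_\sigma\,s\,F\big(\ell+d/\sqrt N\big)\Big).$$
> Each edit in any sequence of single-fact edits changes at most $3n_\sigma s$ neurons.
>
> Here $s=O(\ell)$ always, and $s=O(1)$ if $N\ge d^{2+c_0}$. Also $n_\sigma=O(\ell)$ always, and $n_\sigma=2$ for ReLU, SiLU and GELU.

The proof is in Appendix B. Each $z_j$ is a sum of $s$ shared vectors, called atoms. Each hidden unit recognizes a group of inputs whose answers share an atom, and it writes that atom. The cross-talk in $z_j$ thus depends only on $j$, and the next module is built to expect it.

### 4.2 The Single-Hop Rate

If any positive tolerance is acceptable, the single-hop rate holds for all $N\ge d^2$.

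**Theorem 4.3.** For ReLU, SiLU and GELU with isotropic embeddings, there are MLPs that compose with some positive tolerance and have $W=O\big(F\ell\,(1+d/\sqrt N)\big)$. An edit changes $O(\ell)$ neurons. Conversely, for $R=1$ and any embeddings, ReLU MLPs that compose have $W=\Omega(N+d\sqrt N)$.

The proof is in Appendix B.5. For one relation the two bounds differ by one logarithm. They show that the requirement $N\gtrsim d^2$ cannot be weakened polynomially for ReLU.

### 4.3 The Dichotomy

**Corollary 4.4.** Let $N\ge d^2$ and $R\ge N^{c_0}$, with isotropic embeddings and a random knowledge graph. Consider bounded-depth stacks of MLPs with a fixed piecewise smooth activation $\sigma$.

- If $\sigma$ is a polynomial, every stack with $F^{1+o(1)}$ parameters and logits bounded by $N^{o(1)}$ has expected two-hop loss at least $\ln N-o(1)$.
- Otherwise, a two-layer stack with $O(F\ell^3)$ parameters and logits bounded by $8\ell$ has two-hop loss at most $1/N$.

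*Proof.* In the first case $\Delta=O(1)$, and the bracket in Theorem 3.2 is $N^{-\Omega(1)}$. In the second, apply Theorem 4.2. By (5) below, the logits lie in $[-2\gamma,2\gamma]$ and the margin is at least $\gamma/2$, for some $\gamma>0$. Scale the last layer by $4\ell/\gamma$. ∎

## 5 Discussion

Bilinear MLPs account for the rate at which facts can be stored, but they cannot compose facts at that rate. This gives the non-polynomial gates of practical MLPs a role that single-hop analyses do not reveal. The construction also suggests a target for editing: a new fact should write the vector that later layers read, since decoding correctly is a much weaker requirement.

Our results are asymptotic and concern representation. They do not show that gradient descent finds the construction. The lower bounds do not cover fact-dependent softmax attention, which is not polynomial. For fully trained swappable bilinear MLPs, the exponent of $N/d$ lies between $1/6$ and $1/2$ in the range of Theorem 3.4(a), and its value remains open.

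## Appendix A: Polynomial Models

### A.1 Proof of Lemma 3.1

We count the dimension spanned by products, in the style of Shoup and Smolensky (1991). Put $F_1=R_1N$, and let $X$ be the number of pairs $(i,\rho)$ for which the peak occurs.

**One set of pairs.** Fix a set $I$ of $n$ pairs. The tensor
$$T(\theta)=\bigotimes_{(i,\rho)\in I}Z^{i,\rho}(\theta)$$
is a polynomial of degree at most $\Delta n$. It therefore lies in the span $E$ of its coefficient tensors, which does not depend on the permutations. Moreover,
$$\dim E\le\binom{P+\Delta n}{\Delta n}\le(e\lambda F_1/n)^{\Delta n}.$$

Call $J\in[N]^I$ *attainable* if some $\theta$ makes every factor $K$-peaked at its entry of $J$. In that case $T(\theta)\neq0$ and $T(\theta)_J^2\ge(K/N)^n\|T(\theta)\|^2$. So the basis tensor $e_J$ has squared projection at least $(K/N)^n$ onto $E$.

The squared projections of all basis tensors sum to $\dim E$. Hence at most $(N/K)^n\dim E$ assignments are attainable. Since $N!/(N-a)!\ge(N/e)^a$ for $0\le a\le N$, the permutations agree with a given assignment with probability at most $(e/N)^n$.

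**All sets of pairs.** There are at most $(eF_1/n)^n$ sets $I$. Defining $\beta$ by $\beta^{\Delta+1}=e^{\Delta+2}\lambda^\Delta/K$, we obtain
$$\Pr[X\ge n]\le(\beta F_1/n)^{(\Delta+1)n}.$$
It follows that
$$\mathbb EX\le\sum_{n\ge1}\min\{1,(\beta F_1/n)^2\}\le2\beta F_1.$$
Finally, $2e^{(\Delta+2)/(\Delta+1)}\le2e^{3/2}<9$. ∎

### A.2 Proof of Theorem 3.2

Split the relations into sets $\mathcal R_1,\mathcal R_2$ of sizes $\lceil R/2\rceil$ and $\lfloor R/2\rfloor$, both at least $R/3$. It suffices to bound the loss over $\rho\in\mathcal R_1$ and $\rho'\in\mathcal R_2$, and then average over splits.

Condition on the permutations in $\mathcal R_2$, and let $\operatorname{avg}_\tau$ denote the average over them. Put $\lambda=1+P/(|\mathcal R_1|N)\le3(1+P/F)$.

**Voting for the bridge entity.** Fix $(i,\rho)$. Let $u^\tau\in\mathbb R^N$ be the logit vector, minus its mean, of the query whose second relation is $\tau$. Then $\|u^\tau\|_\infty\le2\Lambda$ and $\|u^\tau\|\le\Lambda\sqrt N$. Define $(Q_\tau u)_j=u_{\tau(j)}$ and
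$$Z^{i,\rho}=\operatorname{avg}_\tau Q_\tau u^\tau.$$
Under our conditioning, this is a fixed polynomial of degree at most $\Delta$ in $\theta$. Jensen's inequality gives $\ln\sum_le^{u^\tau_l}\ge\ln N$. So the loss on these queries is at least $\ln N-Z^{i,\rho}_{\pi_\rho(i)}$.

**The vote has small norm.** Every $u^\tau$ lies in a fixed subspace of dimension $d_0\le d$ that is orthogonal to $\mathbf 1$. Let $\Pi$ project onto this subspace, and put
$$\mu=\big\|\operatorname{avg}_\tau Q_\tau\Pi Q_\tau^\top\big\|_{\rm op}.$$
For a unit vector $a$, Cauchy–Schwarz gives
$$\langle a,Z^{i,\rho}\rangle=\operatorname{avg}_\tau\langle\Pi Q_\tau^\top a,u^\tau\rangle\le\Lambda\sqrt{\mu N}.$$

If $Z^{i,\rho}$ is not $K$-peaked at $\pi_\rho(i)$, that coordinate is therefore at most $\Lambda\sqrt{K\mu}$. It is always at most $2\Lambda$. By Lemma 3.1,
$$\mathbb E\,Z^{i,\rho}_{\pi_\rho(i)}\le18\Lambda(\lambda^\Delta/K)^{1/(\Delta+1)}+\Lambda\sqrt{K\mu}.$$
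The case $\mu=0$ is trivial. Otherwise, take $K=\lambda^\Delta(\lambda^\Delta\mu)^{-(\Delta+1)/(\Delta+3)}$. The right side becomes $19\Lambda(\lambda^\Delta\mu)^{1/(\Delta+3)}$.

**Removing the conditioning.** By symmetry,
$$\mathbb E\,Q_\tau\Pi Q_\tau^\top=\frac{d_0}{N-1}\Big(I-\frac{\mathbf 1\mathbf 1^\top}N\Big).$$
For independent $N\times N$ matrices $0\preceq M_a\preceq I$, the matrix Chernoff bound (Tropp, 2015, Theorem 5.1.1) states that
$$\mathbb E\Big\|\sum_aM_a\Big\|_{\rm op}\le(e-1)\Big\|\sum_a\mathbb EM_a\Big\|_{\rm op}+\ln N.$$
Thus $\mathbb E\mu\le4(d/N+\ell/R)$. Jensen's inequality finishes the proof, because $19(4\cdot3^\Delta)^{1/(\Delta+3)}\le57$. ∎

### A.3 Proof of Theorem 3.3

Without a bound on the logits, a few modules could dominate the vote. We prevent this by reweighting them. The next lemma adapts the leverage-score reweighting of Cohen et al. (2015), and it plays the role of the transform of Forster (2002).

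**Lemma A.1.** Let $H_\tau$ be finitely many matrices with $D$ columns, and let $\tau$ be uniform. There are weights $c_\tau\in[0,1]$, at least half of them equal to $1$, such that for every $x$,
$$\max_\tau c_\tau\|H_\tau x\|\le2D\,\mathbb E\,c_\tau\|H_\tau x\|.$$

*Proof.* Put $M_\tau=H_\tau^\top H_\tau$ and $S(w)=\eta I+\mathbb E\,w_\tau M_\tau$, where $\eta>0$. Consider weights $w_\tau\in[0,1]$ with $w_\tau M_\tau\preceq2D\,S(w)$ for all $\tau$. This set is compact and contains $0$. Choose $w$ in it to maximize $\sum_\tau w_\tau$.

Raising one weight only helps the other constraints. So if $w_\tau<1$, its own constraint is tight, which forces $w_\tau\operatorname{tr}(S^{-1}M_\tau)\ge2D$. These traces have mean at most $D$. Hence at most half of the weights are below $1$.

Let $\eta\to0$ along a subsequence on which $w$ converges, and set $c_\tau=\sqrt{w_\tau}$. For $X_\tau=c_\tau\|H_\tau x\|$ we obtain
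$$\max X^2\le2D\,\mathbb EX^2\le2D\,(\max X)\,\mathbb EX.\qquad∎$$

**The weighted vote.** Normalize the values as in the definition of roundness, absorbing the linear map into $h_\tau$. Decoding is unchanged, and $\kappa\ge1$.

Write $h_\tau(y)=H_\tau\psi(y)$, where $\psi$ lists the at most $D$ monomials of degree at most $p$. Take the weights from Lemma A.1 and define
$$L_j(y)=\mathbb E_\tau\,c_\tau\langle h_\tau(y),v_{\tau(j)}\rangle,\qquad X_\tau=c_\tau\|h_\tau(y)\|.$$
The map $L$ has degree at most $p$ and does not depend on $\pi$.

**Signal.** By Markov's inequality, at least half of the pairs $(\pi,i)$ have error at most $1/(8\kappa D)$ over $\tau$. Fix such a pair, and put $y=g_\pi(k_i)$.

More than half of the $\tau$ decode correctly, and these have $h_\tau(y)\ne0$. One of them has $c_\tau=1$, so $\mathbb EX>0$. A correct $\tau$ contributes at least $X_\tau/\kappa$ to $L_{\pi(i)}(y)$, and every $\tau$ contributes at least $-X_\tau$. Therefore
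$$L_{\pi(i)}(y)\ \ge\ \frac{\mathbb EX}\kappa-\frac{2\max X}{8\kappa D}\ \ge\ \frac{\mathbb EX}{2\kappa}.\tag{1}$$

**Cross-talk.** Fix a unit vector $a$, and let $Y_\tau=\|\sum_ja_jv_{\tau(j)}\|$. Let $\nu\le1$ be the mean of $\|v_l\|^2$. Since the values sum to zero,
$$\mathbb EY^2=\nu-\frac{\nu}{N-1}\Big(\big(\textstyle\sum_ja_j\big)^2-1\Big)\le2.$$

Following Maurey (1979), reveal the entries $\tau(j)$ one at a time, in decreasing order of $|a_j|$. Exchanging $\tau(j)$ with a later entry changes $Y$ by at most $4|a_j|$, which bounds the martingale differences. Azuma's inequality gives $\Pr[Y\ge\sqrt2+x]\le e^{-x^2/32}$. Taking $x=\sqrt{32\ln(2D)}$, we get
$$\langle a,L(y)\rangle\le\mathbb E[XY]\le(\sqrt2+x)\,\mathbb EX+(\max X)\,\mathbb E(Y-\sqrt2-x)_+\le C\sqrt{\ln(2D)}\;\mathbb EX.\tag{2}$$

**Conclusion.** By (1) and (2), for at least half of the pairs $(\pi,i)$, the vector $L(g_\pi(k_i))$ is $K$-peaked at $\pi(i)$ with $K=cN/(\kappa^2\ln(2D))$. It has degree at most $pq$ in $\theta_\pi$. Lemma 3.1 with $R_1=1$ gives $(1+P/N)^{pq}\ge K/18^{pq+1}$, as required.

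**Isotropic values.** Take a $1/(8\sqrt d)$-net of the unit sphere with at most $(17\sqrt d)^d$ points. A fixed unit vector has all its logits below $1/\sqrt d$ with probability at most $0.85^N$. With high probability, this happens at no net point, all $\|v_l\|\le2$, and the mean $\bar v$ has norm at most $2/\sqrt N$.

Then $\|v_l-\bar v\|\le3$, and $\max_l\langle o,v_l-\bar v\rangle\ge1/(2\sqrt d)$ for every unit $o$. ∎

### A.4 Proof of Theorem 3.4

**Lower bounds.** Apply Theorem 3.3 with $p=2$ and $\kappa=6\sqrt d$. For large $d$, the error $d^{-3}$ is small enough.

- For (a), a Hebbian module is linear in $B$, so $q=1$ and $P\le W$.
- For (b), parametrize the first module by its at most $d^3$ coefficients as a quadratic map. Then $q=1$, and $1+d^3/N\ge c\sqrt{N/(d\ell)}$. This forces $N=O(d^{7/3}\ell^{1/3})$.
- For (c), take $q=3$ and $P\le W$.

The upper bound uses a standard estimate.

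**Lemma A.2 (Hebbian readout).** Let $w_1,\dots,w_a$ be independent $\mathcal N(0,I_n/n)$ vectors, with $a\le N$ and $n\ge\ell$. For fixed $x\in\mathbb R^a$, with probability at least $1-N^{-10}$,
$$\Big|\Big\langle w_l,\sum_jx_jw_j\Big\rangle-x_l\Big|\le C\sqrt{\ell/n}\,\|x\|\quad\text{for all }l.$$

*Proof.* The chi-square tail bound gives $|\|w_l\|^2-1|\le C\sqrt{\ell/n}$. Given $w_l$, the terms with $j\ne l$ sum to a centered Gaussian of variance at most $\|w_l\|^2\|x\|^2/n$. Take a union bound over $l$. ∎

**Construction.** Let $n=\lceil C_2\ell^{7/2}N^{3/2}d^{-5/2}\rceil$ for a large constant $C_2$. In the range of (a), $\sqrt d\le n\le d/2$.

Form $\lfloor d/(2n)\rfloor$ disjoint blocks of $2n$ coordinates. Distribute the entities evenly among them, so that each block gets at most $8Nn/d$. Give entity $j$ independent $\mathcal N(0,I_n/n)$ vectors $w_j,w_j'$ in the two halves of its block. Define
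$$g_\pi(x)=\sum_a\mathcal K(k_a,x)\,(w_{\pi(a)}+w'_{\pi(a)}),\qquad\mathcal K(k,x)=\frac dn\langle k_{1:n},x_{1:n}\rangle\langle k,x\rangle,$$
$$h_\tau(y)=\sum_l\langle w_l,y\rangle\langle w_l',y\rangle\,v_{\tau(l)}.$$
Each module uses at most $nd$ fixed products of two coordinates. Both are therefore bilinear Hebbian MLPs with $O(nd^2)$ parameters, which is the claimed count.

**First hop.** Fix $\pi,\tau,i$. Put $j=\pi(i)$, $y=g_\pi(k_i)$ and $x_l=\mathcal K(k_{\pi^{-1}(l)},k_i)$. Lemma A.2, applied to each factor of $\mathcal K$, gives
$$|x_j-1|\le C\sqrt{\ell/n},\qquad|x_l|\le C\ell/\sqrt{nd}\quad(l\ne j).$$
So $\sum x_l^2\le C\ell^2N/d^2$ within each block.

Now apply the lemma in each half block. Both $\langle w_l,y\rangle$ and $\langle w'_l,y\rangle$ are within $\zeta$ of $\mathbf 1[l=j]$, where
$$\zeta^2=\frac{C\ell^3N}{nd^2},\qquad N\zeta^4\le\frac{Cd}{C_2^2\,\ell}.$$

**Second hop.** In $h_\tau(y)$, the coefficient of $v_{\tau(j)}$ is $1+o(1)$, and all others are $o(1)$. The coefficient vector has squared norm at most $2+N\zeta^4$ and is independent of the values. For large $C_2$, Lemma A.2 shows that each logit is within $1/4$ of its coefficient. So the answer is correct.

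The total failure probability for this query is at most $N^{-8}$. By Markov's inequality, the error of the pair is at most $N^{-4}\le d^{-3}$ with high probability. ∎

## Appendix B: Non-Polynomial MLPs

Fix a large absolute constant $C_1$, and then a sufficiently small one, $c_1$. Write $x=(x',x'')$ for the two halves of a vector in $\mathbb R^d$. For Theorem 4.2, take
$$t=\lfloor c_1\min(d/\ell,\sqrt N)\rfloor,\qquad\omega=N/t^2,\qquad s=\lceil400\,\ell/\ln\omega\rceil,\qquad\varepsilon=\sqrt{\ell/d}.$$
This $s$ satisfies the bounds stated in the theorem.

### B.1 Sparse Codes

**Lemma B.1.** Let $1\le t\le c_1\sqrt N$, $s\ge400\ell/\ln(N/t^2)$ and $M=\lceil N/t\rceil$. There are sets $\Gamma(1),\dots,\Gamma(N)$, each containing $s$ out of $sM$ atoms, such that the Gram matrix $\Sigma_{jl}=|\Gamma(j)\cap\Gamma(l)|/s$ satisfies:

1. $\Sigma_{jl}\le0.02$ for $j\ne l$;
2. $\sum_l\Sigma_{jl}^2\le2t/s+C\ell$ for all $j$;
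3. every principal submatrix of order at most $2t$ is positive definite;
4. $\|x_S\|_1\le\sqrt t\,\|\Sigma^{1/2}x\|+0.06\|x\|_1$ for all $x\in\mathbb R^N$ and $|S|\le t$.

*Proof.* Arrange the atoms in $s$ rows of length $M$. Each entity picks one uniform atom from each row. Write $\omega=N/t^2\ge c_1^{-2}$.

*Expansion.* Expose the choices of $n\le2t$ entities in order. Each choice repeats an earlier atom with conditional probability at most $2/\omega$. So the probability of more than $0.01sn$ repeats is at most
$$2^{sn}(2/\omega)^{0.01sn}\le\omega^{-0.005sn}\le N^{-2n}.$$
By a union bound, with probability $1-o(1)$,
$$|\Gamma(S)|\ge0.99\,s|S|\quad\text{whenever }|S|\le2t.\tag{3}$$
Applying (3) to pairs gives property 1. By (3), every nonempty such $S$ has an atom covered exactly once. The corresponding incidence vectors are thus linearly independent, which gives property 3.

*Energy.* Given $\Gamma(j)$, the variables $\Sigma_{jl}^2\in[0,1]$ with $l\ne j$ are independent. Their means sum to at most $N/(sM)+N/M^2\le t/s+1$. Chernoff's bound and a union bound give property 2.

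*Property 4.* We follow Berinde et al. (2008). Order the entities so that $|x_1|\ge|x_2|\ge\cdots$. It suffices to treat $S=[t]$.

Assign each atom of $\Gamma(S)$ to the first entity that contains it. Let $n_j$ count the atoms of $\Gamma(j)\cap\Gamma(S)$ that are not assigned to $j$. If $H$ is the incidence matrix, then $\Sigma=H^\top H/s$ and
$$s\sqrt t\,\|\Sigma^{1/2}x\|\ \ge\sum_{\alpha\in\Gamma(S)}|(Hx)_\alpha|\ \ge\ s\|x_S\|_1-2\sum_jn_j|x_j|.$$

For $n\le t$, (3) gives $\sum_{j\le n}n_j\le0.01sn$. For a set $J$ of at most $t$ later indices, (3) applied to $S\cup J$ gives $\sum_{j\in J}n_j\le0.02st$. Hence $\sum_{j\le n}n_j\le0.03sn$ for all $n$. Summation by parts yields $\sum_jn_j|x_j|\le0.03s\|x\|_1$. ∎

### B.2 Interface Vectors and Gates

Draw independent vectors $\xi_\alpha\sim\mathcal N(0,I_{d/2}/d)$, one for each atom. Put $\gamma=C_1\sqrt{\ell/d}$ and $u_j=s^{-1/2}\sum_{\alpha\in\Gamma(j)}\xi_\alpha$. Define
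$$b_\alpha=\Big(\frac{\xi_\alpha}{\sqrt s},\ \frac{2\gamma}s\sum_{l:\,\alpha\in\Gamma(l)}v_l''\Big),\qquad z_j=\sum_{\alpha\in\Gamma(j)}b_\alpha=\Big(u_j,\ 2\gamma\sum_l\Sigma_{jl}v''_l\Big).\tag{4}$$
The first half of $z_j$ is read by the next module. The second half supplies the decoding margin.

**Decoding.** Since $t/s\le c_1d/\ell$, property 2 gives $\sum_l\Sigma_{jl}^2\le3c_1d/\ell$. By Lemma A.2, with high probability the second half of $z_j$ contributes $\gamma(\Sigma_{jl}\pm1/16)$ to logit $l$, for all $j,l$.

The first half contributes at most $C\sqrt{\ell/d}\le\gamma/16$ in absolute value. So does any perturbation of norm at most $2\sqrt{\ell/d}$, because $\|v_l\|\le2$. Hence
$$|\langle x,v_l\rangle-\gamma\Sigma_{jl}|\le3\gamma/16\quad\text{whenever }\|x-z_j\|\le2\sqrt{\ell/d}.\tag{5}$$
By property 1, such an $x$ decodes to $j$ with margin at least $\gamma/2$. Gaussian norm bounds also give $\|z_j\|\le1+2C_1\sqrt{3c_1}\le2$ and $\|b_\alpha\|\le5N$.

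**Gates.** Let $X$ be the matrix with columns $k_i'$, $r_\rho'$ and $u_i$, over all $i$ and $\rho$. For $S\subseteq[N]$, let $T(S,\rho)$ index the column $r'_\rho$ and the columns $k'_i,u_i$ with $i\in S$.

**Lemma B.2.** With high probability, for every $\rho$ and every $|S|\le t$, there is $w\in\mathbb R^{d/2}$ with
$$\|w\|\le10\sqrt t,\qquad\|X^\top w-\mathbf 1_{T(S,\rho)}\|_\infty\le0.1.$$

*Proof.* Raskutti et al. (2010, Theorem 1) prove the following. If $Y$ has $n$ independent $\mathcal N(0,\Omega)$ rows in $\mathbb R^a$, and $\Omega\succeq0$ has unit diagonal, then with probability at least $1-Ce^{-cn}$,
$$\|Yx\|/\sqrt n\ \ge\ \tfrac14\|\Omega^{1/2}x\|-9\sqrt{(\ln a)/n}\,\|x\|_1\quad\text{for all }x.$$

Apply this to $Y=\sqrt d\,X$, with $\Omega=\operatorname{diag}(I,\Sigma)$, $n=d/2$ and $a\le3N$. Write $T=T(S,\rho)$. Property 4 and Cauchy–Schwarz give the first inequality below, and the cited bound gives the second:
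$$\langle\mathbf 1_T,x\rangle\le\sqrt{2t+1}\,\|\Omega^{1/2}x\|+0.06\|x\|_1\le10\sqrt t\,\|Xx\|+0.1\|x\|_1.$$
The right side is the support function of the compact convex set
$$\{X^\top w+e:\ \|w\|\le10\sqrt t,\ \|e\|_\infty\le0.1\}.$$
Hence $\mathbf 1_T$ belongs to that set. ∎

Each gate vector $w$ can be found by a convex program.

### B.3 Switches

This is the only step that uses the activation.

**Lemma B.3.** If $\sigma$ is piecewise smooth and not a polynomial, some linear combination $\chi$ of $n_\sigma$ functions $x\mapsto\sigma(\beta x+\beta')$ is within $N^{-5}$ of $0$ on $[-0.3,1.3]$ and within $N^{-5}$ of $1$ on $[1.7,2.3]$. Here $n_\sigma$ is as in Theorem 4.2.

*Proof.* Two ReLUs give an exact ramp. For SiLU and GELU, $\sigma(\beta x)/\beta$ converges uniformly to ReLU as $\beta\to\infty$. In general there are two cases.

*Every piece is a polynomial.* At some breakpoint $x_0$, we have locally $\sigma(x_0+u)=\sum_ja_j^\pm u^j$ for $\pm u\ge0$, with $a_j^+\ne a_j^-$ for some $j\ge1$. Fix this $j$.

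By Vandermonde inversion, a combination of $O(1)$ dilations $\sigma(x_0+\beta u)$, with small $\beta>0$, equals $a_j^\pm u^j$ on $[-3,3]$. Its $j$th forward difference with step $0.1/j$ takes one constant value on $[-2,-0.1]$ and a different one on $[0,2]$. Put $u=x-1.5$, subtract a constant using one more neuron, and rescale.

*Some piece is not a polynomial.* By Hoeffding's inequality, the polynomial
$$Q(x)=\Pr\big[\operatorname{Bin}(n,(x+0.5)/4)\ge n/2\big]=\sum_{j\le n}Q_jx^j$$
has the required behavior with error $e^{-n/200}$. This is at most $N^{-5}/2$ for some $n=O(\ell)$.

As in Leshno et al. (1993), we reproduce $Q$ from derivatives of $\sigma$. On some interval, $\sigma^{(n)}$ never vanishes. By Rolle's theorem, each lower derivative has finitely many zeros there. Choose $x_0$ with $\sigma^{(j)}(x_0)\ne0$ for all $0\le j\le n$, and solve the Vandermonde system
$$\sum_{a=0}^n\beta_a(a\eta)^j\,\sigma^{(j)}(x_0)/j!=Q_j\qquad(0\le j\le n).$$
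As $\eta\to0$, the solution satisfies $\beta_a=O(\eta^{-n})$, while the Taylor remainders are $O(\eta^{n+1})$. So $\sum_a\beta_a\sigma(x_0+a\eta x)\to Q(x)$ uniformly on $[-3,3]$. ∎

The weights in the second case can be very large.

### B.4 Proof of Theorem 4.2

**The network.** For each atom $\alpha$ and relation $\rho$, split the set
$$\{i:\ \alpha\in\Gamma(f(i,\rho))\}$$
into groups of size $t$, with at most one incomplete group. For each group $S$, take $w$ from Lemma B.2 and add the unit
$$x\mapsto\chi(\langle w,x'\rangle)\,b_\alpha.$$
A unit consists of $n_\sigma$ neurons with $A=0$ and $a_0=1$.

There are at most $sF/t+RsM\le3sF/t$ units. We allocate this many and set the unused ones to zero. Thus $W=O(n_\sigma sFd/t)$, as claimed.

**Correctness.** Let $x$ be within $2\varepsilon$ of $k_i$ or $z_i$, and consider the input $x+r_{\rho'}$. The perturbation changes each gate by at most $20\sqrt t\,\varepsilon\le0.1$. So the unit for $(S,\rho)$ receives
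$$\mathbf 1[i\in S]+\mathbf 1[\rho=\rho']\pm0.3.$$

Exactly one unit switches on for each $\alpha\in\Gamma(f(i,\rho'))$, and all others stay off. By (4), the output is $z_{f(i,\rho')}$, up to an error of at most $3sN^2\cdot5N\cdot N^{-5}\le\varepsilon$. Together with (5), this verifies Definition 4.1. None of the high-probability events involves $f$.

**Edits.** Suppose $f(i,\rho)$ changes. For each atom of the old answer, remove $i$ from its group. If another group for that atom and relation is incomplete, move one of its members into the vacancy. For each atom of the new answer, add $i$ to the incomplete group, or open a new group. This preserves the grouping rule and changes at most $3s$ units. ∎

### B.5 Proof of Theorem 4.3

**Upper bound.** Take instead $t=\lfloor c_1\min(d,\sqrt N)\rfloor$ and $s=\lceil400\ell\rceil$. Lemma B.1 applies, and (5) still holds because $t/s\le c_1d/\ell$.

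By property 3, the columns of $X$ belonging to any $t+1$ entities and at most two relations have a nonsingular covariance. There are at most $2t+4\le d/2$ of them, so they are almost surely linearly independent.

For each $(S,\rho)$ with $|S|\le t$, choose a generic $w$ in the affine space where $\langle w,X_a\rangle=1$ for all $a\in T(S,\rho)$. A noiseless input with $i\in S$ and $\rho'=\rho$ gives gate value $2$. The first half of any other noiseless input lies outside the span of these columns. Its gate value is therefore nonconstant on the affine space, and generically differs from $2$.

There are finitely many gates and inputs, so these differences have a positive minimum. Replace $\chi$ by a sufficiently narrow trapezoid around $2$, built from four ReLUs. For SiLU and GELU, approximate it uniformly. The argument of Appendix B.4 now applies with some positive tolerance. It gives $W=O(sFd/t)$, with $O(s)$ neurons changed per edit.

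**Lower bound.** We may assume $m\le N$. Absorb $r_1$ into the biases. Consider three hops in which the first and third modules store the identity. Varying the middle module must produce all $N!$ permutations.

The inputs of the middle module lie in a fixed subspace of dimension at most $m$, so only the restrictions of its $A$ and $G$ to that subspace matter. Its $B$ matters only through $A_3B$ and $G_3B$, where $A_3,G_3$ belong to the third module. The answers are thus determined by $P'=\min(W,4m^2+2m)$ real numbers.

By Warren's theorem (1968), $n$ polynomials of bounded degree in $P'$ variables have at most $(Cn)^{P'}$ sign patterns. We apply it layer by layer, as in Bartlett et al. (1998):

- the $Nm$ middle gate values have degree $1$;
- given their signs, the $Nm$ gate values of the third module have degree at most $3$;
- given these signs too, the at most $N^3$ logit differences have degree at most $6$.

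Hence $N!\le(CN)^{7P'}$, so $P'=\Omega(N)$. This gives both $W=\Omega(N)$ and $m=\Omega(\sqrt N)$. ∎
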